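\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}

\title{\LARGE\bf Unique equilibria have smooth laws: implicit gradients without monotonicity for analytic variational inequality constraints under Gaussian shocks}
\author{Claude}
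\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimization with a variational inequality constraint over a compact convex set when the inner map carries an additive Gaussian shock. We assume that the map is $C^1$ in the inner variable, that the data are analytic in the outer variable with bounds on a fixed complex neighborhood, and that the inner solution is almost surely unique. We assume no monotonicity, no constraint qualification and no bound on an inverse Jacobian. We prove that the $k$th derivatives of the expected loss are $O(k!(4\kappa)^k)$, where $\kappa$ is polynomial in the Lipschitz constant, the Gaussian width of the set and the inverse noise level. This holds although the implicit gradient of a typical instance can be exponentially large. We give an unbiased gradient estimator with second moment $O(m\kappa^2)$, where $m$ is the outer dimension, and a method that finds an $\epsilon$-stationary point of the expected loss with $\widetilde O(m\kappa^3\epsilon^{-3})$ exact inner solves. For each fixed $k$, the dependence of the derivative bound on the width is optimal up to logarithmic factors. Analyticity cannot be replaced by bounds on finitely many derivatives.
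\end{abstract}

\section{Introduction}

In meta-learning, hyperparameter tuning, decision-focused learning and the design of games, a loss is evaluated at the solution of an inner equilibrium problem. Gradient methods differentiate that solution, either through its optimality conditions \cite{Agrawal} or through an iterative solver \cite{Grazzi20,Ji}. Kaushik and Jin \cite{KJ} carried the second approach, iterative differentiation (ITD), over to variational inequality (VI) constraints and stated an $O(1/K)$ rate for $K$ outer iterations. They assume a strongly monotone map, several constraint qualifications, and a projection step with Lipschitz Jacobians. These assumptions serve to pass from the uniqueness of the inner solution to its smooth dependence on the parameter.

For a single instance, uniqueness gives very little. A projection has kinks, and the solution of a linear program jumps. Without monotonicity, even a differentiable solution can be too sensitive to use. Consider the recursion
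\begin{equation}\label{eq:chain}
y_1=\Pi(x+\xi_1),\qquad y_i=\Pi\big(2\phi(y_{i-1})+\xi_i\big),\quad i=2,\dots,n,
\end{equation}
where $\Pi$ projects onto an interval and $\phi$ is a sawtooth with slopes $\pm1$. This is a VI over a box with a bounded Lipschitz constant and exactly one solution. Yet $|\partial y_n/\partial x|=2^{n-1}$ whenever no constraint is active.

The objective in learning, however, is an average over instances. We ask whether uniqueness alone makes that average smooth, with constants small enough for optimization. We prove that it does when the instances have a Gaussian component and depend analytically on the parameter. The constants are polynomial, however badly conditioned the individual instances are.

\section{Problem Formulation}

Let $X\subseteq\R^m$ be nonempty, closed and convex, and let $Y\subset\R^n$ be nonempty, compact and convex. For a map $G:Y\to\R^n$, put
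\[
\SOL(Y,G)=\{y\in Y:\langle G(y),y'-y\rangle\ge0\ \text{ for all }y'\in Y\}.
\]
This set is nonempty if $G$ is continuous. Fix $\sigma>0$ and let $\xi\sim N(0,I_n)$. We consider
\begin{equation}\label{eq:P}\tag{P}
\underset{x\in X}{\text{minimize}}\ \ \Phi(x)=\E f(y^*(x,\xi),x)
\qquad\text{subject to}\qquad
y^*(x,\xi)\in S(x,\xi)=\SOL\big(Y,F(\cdot,x)-\sigma\xi\big).
\end{equation}
The shock may belong to the data, or it may be added on purpose. In either case our guarantees concern $\Phi$, and not the problem with $\sigma=0$.

Earlier finite-time results on implicit objectives generally rest on a bound for the sensitivity of each instance. Nonsmooth ITD is analyzed for contractions \cite{Bolte,Grazzi24}, and zeroth-order methods for Lipschitz solution maps \cite{Cui,Fischer}. For strongly convex inner problems with linear constraints, Goldstein stationarity is obtained in \cite{Kornowski}. The role of the usual regularity assumptions is examined in \cite{Jiang}.

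Two works on random perturbations are closest to ours. Berthet et al.\ \cite{Berthet} show that a perturbed linear program has a smooth expected solution as a function of its cost vector. In that case the parameter simply translates the noise. Khanduri et al.\ \cite{Khanduri} perturb a strongly convex, linearly constrained inner problem. Under linear independence of the active constraints, they prove that the expected objective is differentiable and reach a $(\delta,\epsilon)$-Goldstein point in $\widetilde O(\delta^{-1}\epsilon^{-4})$ iterations. Their result allows other noise laws and hard coupled constraints, and it is dimension-free, so ours does not contain it. For general nonmonotone VIs, the smoothed cost of finding a solution is studied in \cite{Attias}, with bounds exponential in $n$.

{\bf Contribution}: Our results are stated in terms of the Gaussian width $w=\E\max_{y\in Y}\langle\xi,y\rangle$ and the quantities
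\begin{equation}\label{eq:kappa}
\nu=1+\frac{3Lw}{\sigma},\qquad \kappa=\nu+\frac L\sigma\sqrt\nu,\qquad r=\frac1{4\kappa},
\end{equation}
where $L$ is the Lipschitz bound in Assumption \ref{as:data}. We always have $w\le\sqrt n\operatorname{diam}Y$, and $w\le\sqrt{2\log n}$ for the simplex.

\noindent\emph{(1)} For analytic data and an almost surely unique solution (Assumptions \ref{as:data} and \ref{as:unique}), the $k$th directional derivatives of $\Phi$ are $O(k!(4\kappa)^k)$. The same holds for the law of $y^*(x,\xi)$ in total variation, so the loss may be discontinuous in $y$. If uniqueness fails, the sum of a nonnegative loss over all equilibria is still weakly convex, with modulus proportional to $\kappa^2$ and to the largest expected number of equilibria (Theorem \ref{thm:main}).

\noindent\emph{(2)} Under both assumptions, one inner solve yields an unbiased estimate of $\nabla\Phi$ with second moment $O(m\kappa^2)$ (Theorem \ref{thm:score}). An $\epsilon$-stationary point is found with $\widetilde O(m\kappa^3\epsilon^{-3})$ exact inner solves, or with $\widetilde O(m^2\kappa^3\epsilon^{-3})$ observed losses and no linear algebra (Theorem \ref{thm:rate}). We count inner solves and do not supply an inner solver. We know of no earlier polynomial bound for \eqref{eq:P} that requires neither monotonicity nor control of the sensitivity of the solution.

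\noindent\emph{(3)} We show that the derivative bound has the right order in $w$ up to logarithmic factors, and that it fails exponentially if only finitely many derivatives of the data are bounded. We also show that ITD can have exponential variance under our assumptions (Proposition \ref{prop:sharp}).

The proof begins with a classical change of variables through the normal map \cite{Robinson}. Densities of this kind occur in simultaneous equation models with switching regimes \cite{GLM}, in objective perturbation \cite{CMS} and in selective inference \cite{TianHarris}. Differentiating them is the likelihood ratio method \cite{Peng}, which is known to be more stable than pathwise differentiation in chaotic feedforward systems \cite{Parmas}. Our contribution is the quantitative bound for systems with arbitrary feedback. The density has norm at most exponential in $\nu$ at complex parameters, while uniqueness forces its norm to equal one at real parameters. The two-constants theorem turns these two facts into a polynomial bound on its derivatives.

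{\bf Notation.} Norms are Euclidean for vectors and spectral for matrices, over $\R$ or $\C$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the norm of $L^1(\R^n)$. The projection onto $Y$ is $\cP$, and the projection onto $X$ is $\cP_X$. Where $\cP$ is differentiable, which is almost everywhere, $Q(z)=\nabla\cP(z)$ is symmetric and $0\preceq Q(z)\preceq I$. The $k$th derivative in $x$ along a real unit vector $u$ is $\partial_u^k$. We put
\[
X_\C=\{x\in\C^m:\dist(x,X)<1\},\qquad U=X_\C\cap\R^m .
\]
The radius $1$ is a normalization of $x$. The symbol $\widetilde O$ hides powers of logarithms.

The first assumption concerns only the regularity of the data.

\begin{assumption}\label{as:data}
There are $L,M>0$ such that the following hold.
\begin{itemize}
\item[(a)] For $x\in X_\C$, the map $F(\cdot,x)$ is $C^1$ near $Y$ with values in $\C^n$, and it is real for $x\in U$. Both $F$ and $\nabla_yF$ are continuous on $Y\times X_\C$ and holomorphic in $x$.
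\item[(b)] $\|\nabla_yF\|\le L$ and $\|\nabla_xF\|\le L$ on $Y\times X_\C$.
\item[(c)] The loss $f$ is Borel on $Y\times X_\C$, holomorphic in $x$, real for $x\in U$, and $|f|\le M$.
\end{itemize}
\end{assumption}

For example, (a) and (b) hold if $X$ is bounded and $F$ is a polynomial in $x$ whose coefficients are $C^1$ functions of $y$. The second assumption says that \eqref{eq:P} needs no selection rule.

\begin{assumption}\label{as:unique}
For each $x\in U$, the set $S(x,\xi)$ is almost surely a singleton.
\end{assumption}

If $F$ and $f$ also depend measurably on a random task that is independent of $\xi$, it suffices that these assumptions hold for each task with common constants. The derivative and moment bounds below are preserved by averaging over tasks.

\section{Estimation of the Implicit Gradient}

We first attach a signed density to every VI. Extend the density of $\sigma\xi$ to $v\in\C^n$ by
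\[
\rho(v)=(2\pi\sigma^2)^{-n/2}\exp\big(-v^\top v/(2\sigma^2)\big),
\]
with no complex conjugation.

\begin{definition}\label{def:p}
For a map $G$ that is $C^1$ near $Y$ with values in $\C^n$, define
\[
\Psi_G(z)=G(\cP z)+z-\cP z,\qquad
p_G(z)=\rho(\Psi_G(z))\,\det\big(\nabla G(\cP z)Q(z)+I-Q(z)\big).
\]
We abbreviate $p_{F(\cdot,x)}$ to $p_x$.
\end{definition}

The matrix in this definition is the Jacobian of $\Psi_G$. The number $p_G(z)$ is an entire function of $G(\cP z)$ and $\nabla G(\cP z)$. While these two range over a bounded set, $|p_G(z)|$ is at most a constant times $\exp(-\|z\|^2/(4\sigma^2))$. Hence $p_G$ depends holomorphically on parameters, as an element of $L^1$, whenever $G$ and $\nabla G$ do so with locally uniform bounds. The nonsmooth objects $\cP$ and $Q$ do not involve those parameters.

The next lemma compares a complex Jacobian with that of a strongly monotone problem.

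\begin{lemma}\label{lem:det}
Let $B=B_1+iB_2$, with $B_1,B_2$ real and $\|B\|\le L$. Let $Q$ be real and symmetric with $0\preceq Q\preceq I$. Then
\[
|\det(BQ+I-Q)|\le\det\big((B_1+3LI)Q+I-Q\big).
\]
\end{lemma}

\begin{proof}
By continuity we may take $Q$ invertible. Both $B_1$ and $B_2$ have norm at most $L$. The real matrix $W=B_1+3LI+Q^{-1}-I$ satisfies $\langle Wv,v\rangle\ge2L\|v\|^2$, so $\det W>0$. Let $V=W^{-1}$. Applying the last inequality to the columns of $V$ gives $\tr V\ge2L\|V\|_F^2$. Now
\[
BQ+I-Q=WZQ,\qquad Z=I-3LV+iVB_2,
\]
and
\[
\|Z\|_F^2=n-6L\tr V+9L^2\|V\|_F^2+\|VB_2\|_F^2\le n-2L^2\|V\|_F^2\le n.
\]
The arithmetic-geometric mean inequality for the squared singular values gives $|\det Z|\le1$. The right side of the claim is $\det(WQ)$.
\end{proof}

We now identify what $p_G$ measures. The proof uses the area formula \cite{EG}: for Lipschitz $\Psi:\R^n\to\R^n$ and Borel $h\ge0$,
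\[
\int h(z)\,|\det\nabla\Psi(z)|\,dz=\int\sum_{z:\Psi(z)=v}h(z)\,dv .
\]

\begin{lemma}\label{lem:area}
Let $G$ be real and $C^1$ near $Y$. For $y\in\SOL(Y,G-\sigma\xi)$, write $z_y=y-G(y)+\sigma\xi$.
\begin{itemize}
\item[(a)] We have $\cP z_y=y$ and $\Psi_G(z_y)=\sigma\xi$. For Borel $\varphi\ge0$,
\[
\E\sum_{y\in\SOL(Y,G-\sigma\xi)}\varphi(z_y)=\int\varphi\,|p_G|.
\]
In particular, the expected number of solutions is $\|p_G\|_1<\infty$.
\item[(b)] $\int p_G=1$.
\item[(c)] The solution is almost surely unique if and only if $p_G\ge0$ almost everywhere. In that case $p_G$ is the density of $z_y$.
\end{itemize}
\end{lemma}

\begin{proof}
A point $y$ is a solution exactly when $y=\cP(y-G(y)+\sigma\xi)$. Thus $y\mapsto z_y$ is a bijection from the solution set onto $\Psi_G^{-1}(\sigma\xi)$, with inverse $\cP$. The area formula with $h=\varphi\cdot(\rho\circ\Psi_G)$ proves (a).

For large real $t$, the map $G+t\id$ is strongly monotone, so its VI has exactly one solution for each $\xi$ \cite{FP}. Moreover $p_{G+t\id}\ge0$, by Lemma \ref{lem:det} with $t/3$ in place of $L$. By (a), the entire function $t\mapsto\int p_{G+t\id}$ equals $1$ for all large real $t$. It therefore equals $1$ at $t=0$, which proves (b).

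A solution always exists, so almost sure uniqueness is equivalent to $\|p_G\|_1=1$. By (b), this is equivalent to $p_G\ge0$ almost everywhere.
\end{proof}

Lemma \ref{lem:area} shows how wide Assumption \ref{as:unique} is. It holds for every monotone $F(\cdot,x)$, because the solution set is then convex \cite{FP} and almost surely finite.

It also holds far beyond monotonicity. Suppose $Y$ is a polytope. For almost every $z$ we have $Q(z)=VV^\top$, where the columns of $V$ are an orthonormal basis of the directions of the smallest face containing $\cP z$. The determinant in Definition \ref{def:p} is then $\det(V^\top\nabla_yF\,V)$. It suffices that this number be nonnegative on each face. This is a weak form of coherent orientation \cite{Robinson,LPR} in which singular matrices are allowed. On a box it covers every map whose Jacobian has nonnegative principal minors, including \eqref{eq:chain}.

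Our next estimate is crude, but it holds for complex maps. We use Vitale's inequality \cite{Vitale}: for compact nonempty $T\subset\R^n$,
\begin{equation}\label{eq:vitale}
\E\exp\max_{t\in T}\big(\langle\xi,t\rangle-\tfrac12\|t\|^2\big)\le\exp\Big(\E\max_{t\in T}\langle\xi,t\rangle\Big).
\end{equation}

\begin{lemma}\label{lem:crude}
Let $G=G_1+iG_2$, with $G_1,G_2$ real and $C^1$ near $Y$, and suppose $\|\nabla G\|\le L$ on $Y$. Then
\[
\|p_G\|_1\le\exp\Big(\frac{3Lw}\sigma+\frac{\max_Y\|G_2\|^2}{2\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
The real map $G'=G_1+3L\id$ is strongly monotone. By Lemma \ref{lem:area}, $p_{G'}$ is a probability density under which $\Psi_{G'}(z)/\sigma$ is standard normal. Put $y=\cP z$, $v=\Psi_{G'}(z)$ and $t=3Ly/\sigma$. Then $\Psi_G(z)=v-\sigma t+iG_2(y)$, so
\[
|\rho(\Psi_G(z))|=\rho(v)\exp\Big(\langle v/\sigma,t\rangle-\tfrac12\|t\|^2+\frac{\|G_2(y)\|^2}{2\sigma^2}\Big).
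\]
By Lemma \ref{lem:det}, $|p_G(z)|$ is at most $p_{G'}(z)$ times this exponential. Maximize the exponent over $t\in T=(3L/\sigma)Y$, integrate in $z$, and apply \eqref{eq:vitale}.
\end{proof}

We can now prove the main result. Let
\[
\cN=\sup_{x\in U}\E\,\#S(x,\xi).
\]
Under Assumption \ref{as:data}, Lemmas \ref{lem:area} and \ref{lem:crude} give $1\le\cN<\infty$. Assumption \ref{as:unique} says that $\cN=1$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:data} hold.
\begin{itemize}
\item[(a)] For every $x\in\C^m$ with $\dist(x,X)\le r$, we have $\|p_x\|_1\le8\cN$.
\item[(b)] Suppose Assumption \ref{as:unique} also holds. Then $\Phi$ extends holomorphically to $X_\C$, and $|\Phi(x)|\le8M$ when $\dist(x,X)\le r$. For $x\in X$, real unit vectors $u$ and $k\ge1$,
\begin{equation}\label{eq:main}
\|\partial_u^kp_x\|_1\le8\,k!\,(4\kappa)^k,\qquad |\partial_u^k\Phi(x)|\le8M\,k!\,(4\kappa)^k .
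\end{equation}
The law of $y^*(x,\xi)$ is the image of $p_x(z)\,dz$ under $\cP$.
\item[(c)] Without Assumption \ref{as:unique}, there is a function $\Phi_0$ with $|\partial_u^k\Phi_0|\le8M\cN k!(4\kappa)^k$ on $X$ such that every measurable selection $y^*$ satisfies $|\Phi-\Phi_0|\le2M(\cN-1)$ on $X$. If $f\ge0$ on $Y\times X$, the total loss
\[
\Phi_\Sigma(x)=\E\sum_{y\in S(x,\xi)}f(y,x)
\]
is $32M\cN\kappa$-Lipschitz on $X$, and $\Phi_\Sigma+128M\cN\kappa^2\|\cdot\|^2$ is convex on $X$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $x=x_0+isu$, with $x_0$ real, $u$ a real unit vector and $s\ge0$. Then $\dist(x_0,X)\le r\le1/4$ and $s\le r$. Set
\[
\tau=\min\{1/2,\ \sigma\sqrt\nu/L\}.
\]
By \eqref{eq:kappa}, $\nu/\tau\le2\kappa$, and hence $\tau\ge2r$. For complex $|t|\le\tau$, the point $x_0+tu$ lies in $X_\C$. Fix a Borel function $\varphi:\R^n\to\C$ with $|\varphi|\le1$, and consider the holomorphic function
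\[
h(t)=\int\varphi(z)\,p_{x_0+tu}(z)\,dz .
\]

For real $t\in[-\tau,\tau]$, Lemma \ref{lem:area}(a) gives $|h(t)|\le\cN$. For complex $|t|\le\tau$, the imaginary part of $F(y,x_0+tu)$ has norm at most $L\tau\le\sigma\sqrt\nu$, because $F$ is real at real parameters and $\|\nabla_xF\|\le L$. Lemma \ref{lem:crude} therefore gives $|h(t)|\le e^{2\nu}$.

On the upper half of the disc $|t|<\tau$, the function
\[
\omega(t)=\frac2\pi\arg\frac{\tau+t}{\tau-t}
\]
is bounded and harmonic, with boundary values $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\log|h|$, that is, the two-constants theorem \cite{Ransford}, yields
\[
\log|h(t)|\le(1-\omega(t))\log\cN+2\nu\,\omega(t).
\]
Since $\omega(is)=\frac4\pi\arctan(s/\tau)\le2s/\tau$, we get
\[
\log|h(is)|\le\log\cN+4\nu s/\tau\le\log\cN+8\kappa r=\log\cN+2 .
\]
Take the supremum over $\varphi$ and use $e^2<8$.

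(b) Define
\[
\Phi_0(x)=\int f(\cP z,x)\,p_x(z)\,dz .
\]
This function is holomorphic on $X_\C$. By (a), it is bounded by $8M\cN$ within distance $r$ of $X$. Under Assumption \ref{as:unique}, Lemma \ref{lem:area}(c) identifies the law of $y^*$ and gives $\Phi=\Phi_0$ on $U$. Cauchy's estimates on discs of radius $r$ prove \eqref{eq:main}.

(c) The same estimates give the derivative bounds for $\Phi_0$. For a measurable selection $y^*$, Lemma \ref{lem:area}(a) shows that $z_{y^*}$ has a probability density $\tilde p\le|p_x|$. Since $\int\tilde p=\int p_x=1$,
\[
\|\tilde p-p_x\|_1\le\int(|p_x|-\tilde p)+\int(|p_x|-p_x)\le2(\cN-1).
\]
This proves the bound on $\Phi-\Phi_0$. If $f\ge0$, then
\[
\Phi_\Sigma(x)=\int f(\cP z,x)|p_x(z)|\,dz=\sup_\varphi\int\varphi(z)f(\cP z,x)p_x(z)\,dz,
\]
where $\varphi$ ranges over real Borel functions with $|\varphi|\le1$. By (a) and Cauchy's estimates, each function in the supremum has gradient norm at most $32M\cN\kappa$ and Hessian norm at most $256M\cN\kappa^2$ on $X$. Lipschitz bounds and convexity are preserved by suprema.
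\end{proof}

If $f$ is the indicator of an unsafe set, then $\Phi_\Sigma$ is the expected number of unsafe equilibria. It bounds the probability that any equilibrium is unsafe.

We next turn Theorem \ref{thm:main} into an estimator. Given $\xi$ and $y=y^*(x,\xi)$, form
\[
z=y-F(y,x)+\sigma\xi,\qquad H=\nabla_yF(y,x)\,Q(z)+I-Q(z).
\]
Define $s\in\R^m$ and $\hat g(x)$ by
\begin{equation}\label{eq:score}
s_i=-\frac1\sigma\big\langle\xi,\partial_{x_i}F(y,x)\big\rangle+\tr\big(H^{-1}\,\partial_{x_i}\nabla_yF(y,x)\,Q(z)\big),
\qquad
\hat g(x)=\nabla_xf(y,x)+f(y,x)\,s .
\end{equation}
Here $\nabla_xf$ is the partial gradient. The usual implicit gradient also involves $H^{-1}$, which may be exponentially large. In \eqref{eq:score} the inverse appears only inside a trace, and the next theorem shows that this makes a decisive difference.

\begin{theorem}\label{thm:score}
Let Assumptions \ref{as:data} and \ref{as:unique} hold, and let $x$ be real with $\dist(x,X)\le r/2$. Then \eqref{eq:score} is almost surely well defined, and $\E\langle s,u\rangle^2\le(128\kappa)^2$ for every real unit vector $u$. Moreover,
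\[
\E\,\hat g(x)=\nabla\Phi(x),\qquad \E\|\hat g(x)\|^2\le m\,(130M\kappa)^2 .
\]
\end{theorem}

\begin{proof}
The point $z$ has density $p_x$. Almost surely, therefore, $Q(z)$ exists and $p_x(z)>0$, so $H$ is invertible. Jacobi's formula and the identity $\Psi_{F(\cdot,x)}(z)=\sigma\xi$ show that $s=\nabla_xp_x(z)/p_x(z)$.

By Lemma \ref{lem:area}(c), applied on a countable dense subset of $U$, and by continuity in the parameter, almost every $z$ satisfies $p_{x'}(z)\ge0$ for all $x'\in U$. Fix such a $z$. Put $h=r/2$ and
\[
q(t)=p_{x+tu}(z),\qquad \bar q(z)=\frac1{2\pi}\int_0^{2\pi}|q(he^{i\vartheta})|\,d\vartheta .
\]
Theorem \ref{thm:main}(a) gives $\int\bar q\le8$. Cauchy's formula gives
\[
|q'(0)|\le\bar q/h,\qquad |q''(t)|\le c:=16\bar q/h^2\quad\text{for }|t|\le h/2 .
\]
We now use Glaeser's argument for nonnegative functions \cite{Glaeser}. If $\bar q>0$, the real number $t=-q'(0)/c$ has $|t|\le h/16$, and so
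\[
0\le q(t)\le q(0)-\frac{q'(0)^2}{2c}.
\]
If $\bar q=0$, then $q$ vanishes identically. In both cases
\begin{equation}\label{eq:glaeser}
(\partial_up_x(z))^2\le\frac{32\,\bar q(z)}{h^2}\,p_x(z).
\end{equation}
Divide by $p_x(z)$ where it is positive and integrate. This gives $\E\langle s,u\rangle^2\le256/h^2=(128\kappa)^2$.

Inequality \eqref{eq:glaeser} also shows that $\nabla_xp_x=0$ almost everywhere on $\{p_x=0\}$. Thus
\[
\nabla\Phi(x)=\int\big(p_x\,\nabla_xf+f\,\nabla_xp_x\big)\,dz=\E\,\hat g(x).
\]
Finally, Cauchy's estimate on discs of radius $1/2$ gives $\|\nabla_xf\|\le2M$. Summing the bound for $s$ over the coordinate directions and using $\kappa\ge1$ completes the proof.
\end{proof}

\begin{remark}[Moving constraints]\label{rem:moving}
Constraints $g_j(y,x)\le\sigma\eta_j$, $j=1,\dots,l$, with $g_j$ convex in $y$ and $\eta\sim N(0,I_l)$ independent of $\xi$, can be included in elastic form. Consider the VI over $Y\times\{\lambda\ge0:\sum_j\lambda_j\le\bar\lambda\}$ with the map
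\[
\Big(F+\sum_j\lambda_j\nabla_yg_j-\sigma\xi,\ \ -g+\sigma\eta\Big).
\]
Its solutions with $\sum_j\lambda_j<\bar\lambda$ satisfy the constraints and their Karush--Kuhn--Tucker conditions. The new set has width at most $w+\bar\lambda\sqrt{2\log(l+1)}$. Suppose the new map, without its shocks, satisfies Assumption \ref{as:data}. The multipliers of a given $y$ form a convex set, and the solution set is almost surely finite. Almost sure uniqueness of $y$ therefore implies Assumption \ref{as:unique}, with no linear independence condition.

Some noise in the constraints is needed. For $F=0$ and $Y(x)=[-2,-|x|]$ with $|x|<1$, the expected solution is $-1-|x|/2$.
\end{remark}

\section{Error Bounds and Rate Analysis}

Throughout this section, Assumptions \ref{as:data} and \ref{as:unique} hold. We use analyticity a second time, to estimate differences of gradients with small variance. Higher-order difference schemes for smooth stochastic problems go back to Polyak and Tsybakov \cite{PT}.

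Fix an integer $J\ge2$ and put $a=r/8=1/(32\kappa)$. Let $\ell_1,\dots,\ell_J$ be the Lagrange polynomials of the nodes
\[
t_j=\tfrac a2(1-\cos\vartheta_j),\qquad \vartheta_j=\frac{(2j-1)\pi}{2J}.
\]
In terms of the Chebyshev polynomials $T_i$,
\[
\ell_j(t)=\frac1J\Big(1+2\sum_{i=1}^{J-1}\cos(i\vartheta_j)\,T_i(1-2t/a)\Big).
\]
Since $|T_i|\le1$ and $|T_i'|\le i^2$ on $[-1,1]$, we have for $t\in[0,a]$
\begin{equation}\label{eq:weights}
\sum_j|\ell_j(t)|\le2J,\qquad \sum_j|\ell_j'(t)|\le\frac{2J^3}a=64J^3\kappa .
\end{equation}

We allow two choices of the gradient estimator $\hat g$, each with a constant $A$:
\begin{itemize}
\item[(E1)] the estimator \eqref{eq:score}, with $A=130\sqrt m\,M\kappa$;
\item[(E2)] the following estimator, with $A=64mJ^3M\kappa$, where $u$ is uniform on the unit sphere and the shocks $\xi_j$ are independent of $u$:
\[
\hat g(x)=m\sum_{j=1}^J\ell_j'(0)\,f\big(y^*(x+t_ju,\xi_j),\,x+t_ju\big)\,u .
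\]
\end{itemize}
The second choice needs only observed losses. For $x,x'\in X$ with $\theta=\|x'-x\|\in(0,a]$ and $u=(x'-x)/\theta$, define
\[
\widehat D(x,x')=\sum_{j=1}^J\big(\ell_j(\theta)-\ell_j(0)\big)\,\hat g(x+t_ju).
\]
Put $\widehat D(x,x)=0$ and $\Lambda=64J^3\kappa A$.

\begin{proposition}\label{prop:error}
For either estimator and every real $x$ with $\dist(x,X)\le r/2$,
\[
\E\|\hat g(x)\|^2\le A^2,\qquad \|\E\hat g(x)-\nabla\Phi(x)\|\le11A\,4^{-J}.
\]
For $x,x'\in X$ with $\|x'-x\|\le a$,
\[
\E\|\widehat D(x,x')\|^2\le\Lambda^2\|x'-x\|^2,\qquad
\big\|\E\widehat D(x,x')-\nabla\Phi(x')+\nabla\Phi(x)\big\|\le51A\,2^{-J}.
\]
\end{proposition}

\begin{proof}
Suppose a function $\Gamma$ is holomorphic near the disc $|t|\le4a=r/2$ and bounded by $c$ on it. Its Taylor remainder after degree $J-1$ is then at most $\frac43c\,4^{-J}$ on $[0,a]$. The remainder and its derivative vanish at $0$. Interpolation at the nodes $t_j$ is exact on the Taylor polynomial.

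For (E1), the first two claims follow from Theorem \ref{thm:score}. For (E2), the moment bound follows from \eqref{eq:weights}. Apply the remainder bound to $\Gamma(t)=\Phi(x+tu)$, with $c=8M$ by Theorem \ref{thm:main}. This gives
\[
\Big|\sum_j\ell_j'(0)\Phi(x+t_ju)-\partial_u\Phi(x)\Big|\le64J^3\kappa\cdot11M\,4^{-J}.
\]
Since $m\,\E[\partial_u\Phi(x)\,u]=\nabla\Phi(x)$, the bias bound follows.

By \eqref{eq:weights}, the absolute values of the coefficients in $\widehat D$ sum to at most $\min\{4J,\,64J^3\kappa\theta\}$. Minkowski's inequality gives the moment bound for $\widehat D$. For the bias, fix a real unit vector $u'$ and take $\Gamma(t)=\partial_{u'}\Phi(x+tu)$. Cauchy's estimate with radius $r/2$ gives $|\Gamma|\le16M/r\le A$ on $|t|\le r/2$. The bias in the direction $u'$ is therefore at most
\[
(4J+1)\tfrac43A\,4^{-J}+4J\cdot11A\,4^{-J}\le51JA\,4^{-J}\le51A\,2^{-J}.\qedhere
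\]
\end{proof}

We insert these estimators into the recursive scheme of \cite{Fang,Wang}. Clipping keeps consecutive iterates within distance $a$.

\begin{algorithm}[h]
\caption{Projected gradient method for \eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x_0\in X$, positive integers $K,b$, and $J$ with $2^J\ge51b^2$. Set $\beta=1/(4\Lambda)$.
\FOR{$k=0,\dots,K-1$}
\IF{$b$ divides $k$}
\STATE $v_k:=$ the mean of $b^2$ fresh independent copies of $\hat g(x_k)$.
\ELSE
\STATE $v_k:=v_{k-1}+{}$the mean of $b$ fresh independent copies of $\widehat D(x_{k-1},x_k)$.
\ENDIF
\STATE Let $\bar v_k$ be the projection of $v_k$ onto $\{v:\|v\|\le A\}$, and set $x_{k+1}:=\cP_X(x_k-\beta\bar v_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal R(x)$ be the distance from $-\nabla\Phi(x)$ to the normal cone of $X$ at $x$. At interior points of $X$ it equals $\|\nabla\Phi(x)\|$.

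\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:data} and \ref{as:unique}, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=1}^K\E\,\mathcal R(x_k)^2\le\frac{54\Lambda M}K+\frac{62A^2}{b^2}.
\end{equation}
For $0<\epsilon\le M$, the parameters can be chosen so that an iterate $\hat x$ drawn uniformly from $x_1,\dots,x_K$ has $\E\,\mathcal R(\hat x)^2\le\epsilon^2$. The number of exact inner solves is then
\[
\widetilde O\big(m\,(M\kappa/\epsilon)^3\big)\ \text{ with (E1)},\qquad
\widetilde O\big(m^2(M\kappa/\epsilon)^3\big)\ \text{ with (E2)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:main}, on $X$ we have $\|\nabla\Phi\|\le32M\kappa\le A$ and $\|\nabla^2\Phi\|\le256M\kappa^2\le\Lambda$. Put
\[
d_k=x_{k+1}-x_k,\qquad \delta_k=v_k-\nabla\Phi(x_k).
\]
Then $\|d_k\|\le\beta A\le a$, so Proposition \ref{prop:error} applies at every step. Also $\|\bar v_k-\nabla\Phi(x_k)\|\le\|\delta_k\|$.

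Let $k_0$ be the largest multiple of $b$ with $k_0\le k$. The error $\delta_k$ is a sum of martingale differences and at most $b$ conditional biases. Each bias has norm at most $51A2^{-J}\le A/b^2$. Hence
\[
\E\|\delta_k\|^2\le\frac{4A^2}{b^2}+\frac{2\Lambda^2}b\sum_{i=k_0}^{k-1}\E\|d_i\|^2 .
\]
With $\mathcal D=\sum_{k<K}\E\|d_k\|^2$ and $\mathcal E=\sum_{k<K}\E\|\delta_k\|^2$, this gives
\begin{equation}\label{eq:E}
\mathcal E\le4KA^2/b^2+2\Lambda^2\mathcal D .
\end{equation}

The projection step satisfies $\langle\bar v_k,d_k\rangle\le-4\Lambda\|d_k\|^2$. By smoothness and Young's inequality,
\[
\Phi(x_{k+1})-\Phi(x_k)\le-4\Lambda\|d_k\|^2+\|\delta_k\|\|d_k\|+\tfrac\Lambda2\|d_k\|^2\le-3\Lambda\|d_k\|^2+\frac{\|\delta_k\|^2}{2\Lambda}.
\]
Sum over $k$, and use $|\Phi|\le M$ on $X$ together with \eqref{eq:E}. We obtain
\[
\Lambda^2\mathcal D\le\Lambda M+KA^2/b^2 .
\]
The vector $-\bar v_k-d_k/\beta$ is normal to $X$ at $x_{k+1}$, so $\mathcal R(x_{k+1})\le\|\delta_k\|+5\Lambda\|d_k\|$. Therefore
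\[
\sum_{k=1}^K\E\,\mathcal R(x_k)^2\le2\mathcal E+50\Lambda^2\mathcal D\le54\Lambda M+62KA^2/b^2,
\]
which is \eqref{eq:rate}.

Now take $b=\lceil12A/\epsilon\rceil$ and $K=\lceil108\Lambda M/\epsilon^2\rceil$. Since $A$ grows at most polynomially in $J$, the condition $2^J\ge51b^2$ holds for some $J=O(\log(2+mM\kappa/\epsilon))$. The algorithm evaluates $\hat g$ at most $b^2+Kb(1+J)=\widetilde O(A^2M\kappa/\epsilon^3)$ times. Each evaluation uses at most $J$ inner solves.
\end{proof}

\section{Sharpness of the Bounds}

Three examples show what can and cannot be improved. In each, $m=1$, $X=[-1,1]$, $\sigma=1$ and $M=1$. The inner set is $Y=[-R,R]^n$ with $R=1+2\sqrt{\log n}$, so $w$ has order $n\sqrt{\log n}$.

\begin{proposition}\label{prop:sharp}
Fix integers $k,d\ge1$. For all sufficiently large $n$, there are problems of the following three kinds. In each, the data are $C^\infty$, $|f|\le1$, and the inner solution is unique for every $\xi$ and every $x\in U$.
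\begin{itemize}
\item[(a)] Assumption \ref{as:data} holds with $L=5$, so $\kappa=O(n\sqrt{\log n})$, and $\max_X|\Phi^{(k)}|\ge c_kn^k$. Here $c_k>0$ depends only on $k$.
\item[(b)] On $Y\times U$ we have $\|\partial_x^j\nabla_yF\|\le3$ for $0\le j\le d$ and $\|\partial_x^jF\|\le1$ for $1\le j\le d$. The loss does not depend on $x$. Nevertheless $\max_X|\Phi'|\ge2^{n/d}/(4\pi)$.
\item[(c)] Assumption \ref{as:data} holds with $L=3$, and the projection iteration with unit step reaches the solution in $n$ steps. At $x=0$, the resulting ITD gradient equals the exact implicit gradient of the instance, and its second moment is at least $4^{n-1}/(2R^2)$. The estimator \eqref{eq:score} has second moment $O(n^2\log n)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $n\ge4$ and $0<\eta\le1/(2\sqrt n)$. Choose a smooth function $\phi$ with $|\phi|\le\eta$ whose derivative $\psi$ has the following properties:
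\begin{itemize}
\item $\psi$ is odd, $|\psi|\le1$ and $\psi(\pm R)=0$;
\item $|\psi|=1$ on $[-R,R]$ outside a set of length at most $1/(4n)$.
\end{itemize}
A slightly mollified square wave with half-period $R/N$, for a large integer $N$, provides such a $\psi$. We shall use $\Pr(|\xi_1|\ge R-1)\le n^{-2}\le1/(4n)$.

For (a) and (b), take indices modulo $n$ and set
\[
F_i(y,x)=y_i-c_i(x)\phi(y_{i-1}),\qquad f(y)=\prod_{i=1}^n\psi(y_i),\qquad C(x)=\prod_{i=1}^nc_i(x).
\]
The gains will satisfy $|c_i|\le4$ and $|C|\le1/2$ on $U=(-2,2)$. With $\Pi$ the projection onto $[-R,R]$, the VI reads
\[
y_i=\Pi\big(\xi_i+c_i(x)\phi(y_{i-1})\big),\qquad i=1,\dots,n.
\]
Composing these equations around the cycle gives a fixed-point equation for $y_n$ with Lipschitz constant $|C(x)|\le1/2$. The solution is therefore unique.

The loss vanishes on the boundary of $Y$. In the interior, $Q=I$ and $\det\nabla_yF=1-C(x)f(y)$. Lemma \ref{lem:area} gives
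\[
\Phi(x)=\int_Y\rho(F(y,x))\,f(y)\big(1-C(x)f(y)\big)\,dy .
\]
Since $\psi$ is odd, $\int_Y\rho f=0$. Also
\[
\chi:=\int_Y\rho f^2\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12 .
\]
We have $\|F(y,x)-y\|\le4\eta\sqrt n$. For $\eta$ small enough, depending on $n$, it follows that
\begin{equation}\label{eq:approx}
|\Phi(x)+\chi C(x)|\le1/8\qquad\text{for all }x\in U .
\end{equation}

(a) Let $c_i(x)=x-2\cos\frac{(2i-1)\pi}{2n}$, and then divide $c_1$ by $4$. This gives $C(x)=\frac12T_n(x/2)$. On $X_\C$ we have $|c_i|\le4$, so $\|\nabla_yF\|\le5$ and $\|\nabla_xF\|\le\eta\sqrt n\le1$.

At the points $2\cos(j\pi/n)$, the function $C$ takes the values $\pm1/2$ alternately. By \eqref{eq:approx}, $\Phi$ alternates in sign there, with $|\Phi|\ge1/8$. For large $n$, the set $X$ contains $k+1$ consecutive such points, and they span an interval of length at most $2\pi k/n$. All terms in the divided difference of $\Phi$ at these points have the same sign. Its absolute value is thus at least $\frac18(n/(2\pi k))^k$. The divided difference equals $\Phi^{(k)}(x)/k!$ for some $x\in X$.

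(b) Let $c_2=\dots=c_n=2$ and $c_1(x)=2^{-n}\sin(\Omega x)$, with $\Omega=2^{n/d}$. The first $d$ derivatives of $c_1$ are bounded by $1$, which gives the stated bounds on $F$. Here $C(x)=\frac12\sin(\Omega x)$. By \eqref{eq:approx}, the values of $\Phi$ at $\pm\pi/(2\Omega)$ differ by at least $1/4$. The mean value theorem gives the claim.

(c) Take $F_1=y_1-x$, $F_i=y_i-2\phi(y_{i-1})$ for $i\ge2$, and $f=y_n/R$. The solution is given by \eqref{eq:chain}. The iteration $y\leftarrow\cP(y-F(y,x)+\xi)$ fixes one more coordinate at each step. After $n$ steps it agrees with the solution as a function of $x$, so the two derivatives agree.

Let $x=0$. Given the earlier coordinates, the probability that $|y_i|=R$ or $|\psi(y_i)|\ne1$ is at most $1/(2n)$. With probability at least $1/2$, neither event occurs for any $i$, and then $|\partial y_n/\partial x|=2^{n-1}$. The last claim follows from Theorem \ref{thm:score}.
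\end{proof}

Part (a) shows that, for fixed $L$, $\sigma$ and $k$, the order $w^k$ in \eqref{eq:main} is correct up to a power of $\log w$. Part (b) shows that the bounds on a complex neighborhood cannot be replaced by bounds on any fixed number of real derivatives. Part (c) shows that Theorem \ref{thm:score} has no analogue for ITD, even when the inner solver terminates.

\section{Conclusion}

For analytic VI constraints over a compact convex set with Gaussian shocks, almost sure uniqueness makes the expected loss smooth with polynomial constants. It also yields an unbiased gradient estimator of polynomial variance and an $\widetilde O(\epsilon^{-3})$ bound on the number of exact inner solves. Monotonicity and constraint qualifications are not needed for these conclusions, although they may still be needed to solve the inner problem efficiently. We have not determined the best dependence on $\sigma$, or whether the factor $m$ in Theorem \ref{thm:rate} is necessary. With several equilibria, Theorem \ref{thm:main}(c) gives weak convexity of a nonnegative total loss, and a corresponding algorithm remains to be developed.

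\end{document}
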